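# Tail behavior of k-step estimators: at most two outliers per sum

Claude

*Autonomous unpublished manuscript*

**Abstract:** Newton–Raphson and reweighting steps use the data only through sums of scores, each chosen in the light of the earlier sums. We ask how much robustness $q$ such sums can produce. The scores may be unbounded, discontinuous and different for each observation, but they must be definable in an o-minimal structure, as the usual scores are. Consider a linear model with $p\le q$ parameters, $n\ge 2(q-p)+1$ observations and a fixed design without zero rows. We show that $2(q-p)+1$ outliers break down every equivariant estimator computed from $q$ sums. The same number bounds its tail-behavior measure under symmetric Pareto-type errors. Hence no fixed number of steps from least squares gives a positive asymptotic breakdown point. In the location model with $n\ge q(4q-3)$ and a bounded error density, the tail bound $2q-1$ is attained.

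**Résumé :** Nous étudions les estimateurs équivariants calculés à partir de $q$ sommes successives de scores définissables dans une structure o-minimale. Pour un plan fixe de rang $p\le q$ sans ligne nulle et $n\ge2(q-p)+1$, il suffit de $2(q-p)+1$ valeurs aberrantes pour provoquer la rupture. Ce nombre majore aussi la mesure du comportement des queues sous des erreurs symétriques de type Pareto. Cette dernière borne est atteinte dans le modèle de position si $n\ge q(4q-3)$ et si la densité est bornée.

**Keywords:** breakdown point, equivariant estimator, k-step estimator, o-minimality, tail behavior

**AMS subject classifications:** 62F35, 62J05, 03C64

## 1. Introduction

We work in the linear model

$$Y=X\beta+U, \tag{1.1}$$

where $X$ is a fixed $n\times p$ matrix of rank $p$ with nonzero rows $x_i^\top$, and the errors $U_1,\dots,U_n$ are independent with distribution function $F$. An estimator $T$ is *equivariant* if $T(y+Xb)=T(y)+b$ for all $y$ and $b$.

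A robust estimator is often replaced by a few iterations of its estimating equation. Suitable one-step versions keep the breakdown point of a robust initial estimator [8, 14]. Jurečková [7] proved the corresponding statement for the tail behavior of $k$-step location estimators whose steps are discarded when they exceed a fixed bound. She conjectured that the finite-sample properties of a one-step version are, more generally, governed by the initial estimator.

A bounded step cannot bring back an estimator that has gone far astray. An unbounded step might, and so might a studentized step, a deletion of large residuals, or some step not yet invented. What these steps share is that they see the data through a few sums over the observations. We therefore ask:

*What is the best tail behavior of an equivariant estimator computed from $q$ successive sums?*

Under a tameness condition on the scores, which cannot simply be dropped, the answer in the location model is $2q-1$. This holds for symmetric Pareto-type errors with a bounded density and $n\ge q(4q-3)$. The upper bound extends to model (1.1) as $2(q-p)+1$, and it also bounds the number of outliers needed for breakdown (Theorem 2.1). It does not grow with $n$.

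Attainment is proved in Theorem 3.1. Theorem 3.2 gives a construction with the weaker value $\lfloor3q/2\rfloor$, which is symmetric in the observations and also works for the breakdown point. In particular, one unbounded step can raise both measures from 1 to 3. Thus an unbounded step need not preserve the tail behavior of its start. But if the start is itself made of a bounded number of sums, a bounded number of steps achieves only a bounded amount of robustness.

Earlier work treats particular iterations. Their bias is studied in [13], their higher-order behavior in [18], and the iterated deletion of outliers in [5]. Reweighting continued to convergence can reach a positive breakdown point [10], and successive weighted averages are used for robust aggregation in [11].

Lower bounds on the number of real quantities needed for a computation go back at least to Abelson [1], who used the rank of derivatives for smooth messages. Wagstaff et al. [17] bound the number of continuous sums, fixed in advance, needed to represent symmetric functions. Our sums are adaptive and may be discontinuous, and the estimator is required only to stay near the bulk of the data. We know of no earlier bound on tail behavior or breakdown that covers all such iterations.

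## 2. Tail behavior of estimators computed from sums

Throughout, $\|\cdot\|$ is the maximum norm and $Q(y,r)=\{y':\|y'-y\|<r\}$ is the cube of radius $r$. We use the tail-behavior measure of [6], in the regression form of [4]:

$$B(a,T)=\frac{-\ln P_\beta\{\|X(T-\beta)\|>a\}}{-\ln(1-F(a))}. \tag{2.1}$$

The *breakdown number* $m^*(T,y)$ is the smallest number of coordinates of $y$ whose replacement can make $T$ unbounded. By symmetric Pareto-type errors we mean that

$$F\text{ is symmetric, and }1-F\text{ is regularly varying at }\infty\text{ with index }-\alpha<0. \tag{2.2}$$

Fix an o-minimal expansion of the real field in which $\exp$ is definable. Call a set or a function *tame* if it is definable there, with real parameters. A family is tame if it is tame jointly with its parameters.

The structure can be chosen to contain all semialgebraic functions, analytic functions restricted to compact intervals, and the normal distribution function [15, 16]. Thus the sign, Huber, Hampel, Andrews, biweight, logistic and Student scores are tame, and so are hard rejection rules. We need the following standard facts [3, Chapters 3, 6 and 7].

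- **(T1)** Anything defined from tame objects by a first-order formula is tame. Tame sets are Borel.
- **(T2)** In a tame family of subsets of $\mathbb R$, the number of connected components is bounded.
- **(T3)** In a tame family of functions of one variable, a bounded number of points splits the line into intervals on which a given member is $C^1$ and monotone. The discontinuities of a tame map on a cube form a set with empty interior.
- **(T4)** From a tame family of nonempty sets one can choose points tamely.

**Definition 2.1.** An estimator is *computed from $q$ sums* if $T(y)=\tau(S_1,\dots,S_q)$, where

$$S_j=\sum_{i=1}^n\psi_{ji}(y_i;S_1,\dots,S_{j-1}),\qquad j=1,\dots,q, \tag{2.3}$$

and $\tau$ and the real-valued functions $\psi_{ji}$ are tame. These functions may depend arbitrarily on $n$ and $X$.

**Theorem 2.1.** *Let $q\ge p$ and $m=2(q-p)+1\le n$. Let $T$ be equivariant and computed from $q$ sums.*

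*(i) For every $y\in\mathbb R^n$, we have $m^*(T,y)\le m$.*

*(ii) Under (2.2), there is $c>0$ such that*

$$P_\beta\{\|X(T-\beta)\|>a\}\ge c\,(1-F(a))^m$$

*for all large $a$. In particular, $\limsup_{a\to\infty}B(a,T)\le m$.*

We shall choose outliers which can absorb a large movement of all other observations, so that the sums do not change. The difficulty is that the values forced on these outliers carry information about the other observations, which a later sum might extract. We prevent this by keeping two disjoint sets of outliers, each able to do the absorbing while the other stays fixed. This device was suggested by the rank bounds of web geometry [2], but no result of that theory is used.

The first lemma is a simple instance of the volume estimates for tame sets in [19].

**Lemma 2.1.** *For a tame family of sets $E\subset\mathbb R^N$ there is $\kappa>0$ such that, for every member $E$, every cube of radius $r$ contains a cube of radius $\kappa r$ lying in $E$ or in its complement.*

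*Proof.* Add the center and radius to the parameters, and rescale the cube to $(0,1)^N$. Let $E_0$ be its intersection with $E$ or with the complement, chosen to have volume at least $1/2$. With $e_i$ the coordinate vectors, put

$$E_i=\{x:\ x+te_i\in E_{i-1}\text{ for all }0\le t\le\delta\}.$$

By (T2), each line parallel to $e_i$ meets $E_{i-1}$ in at most $L$ components, where $L$ depends neither on the parameters nor on $\delta$. Hence $\operatorname{vol}E_i\ge\operatorname{vol}E_{i-1}-L\delta$. For $\delta=1/(4NL)$ the set $E_N$ contains a point $x$, and then $x+[0,\delta]^N\subset E_0$. □

Write $\mathbf S_j=(S_1,\dots,S_j)$. For $s\in\mathbb R^j$ and $\nu\le j+1$, let $\psi^s_{\nu i}(t)=\psi_{\nu i}(t;s_1,\dots,s_{\nu-1})$. Let $\dot\psi^s_{\nu i}$ be its derivative, taken to be zero where it does not exist, and put

$$\gamma_i^s(t)=\big(\dot\psi^s_{1i}(t),\dots,\dot\psi^s_{ji}(t)\big)^\top .$$

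Observe that

$$\mathbf S_j(y)=s\iff \sum_i\psi^s_{\nu i}(y_i)=s_\nu\quad\text{for }\nu=1,\dots,j. \tag{2.4}$$

Let $A,R\subset\{1,\dots,n\}$ be disjoint. We say that *$A$ masks $R$* on a cube $Q$, at level $j$ and with constant $C\ge1$, if the following hold for each $y\in Q$, with $s=\mathbf S_j(y)$.

- **(a)** $\psi^s_{\nu i}$ is $C^1$ near $y_i$, for $\nu\le j$ and $i\in A\cup R$.
- **(b)** The vectors $\gamma^s_l(y_l)$, $l\in A$, are linearly independent.
- **(c)** Near $y$, the set
$$\Gamma(y)=\{y':\ \mathbf S_j(y')=s,\ \ y_i'=y_i\text{ for }i\notin A\cup R\}$$
is the graph of a $C^1$ map $y'_R\mapsto y'_A$ whose derivative has operator norm at most $C$.

This property persists when $Q$ or $R$ is made smaller.

**Lemma 2.2.** *Suppose that $A$ masks $R$ on $Q$. Let $h\in\mathbb R^R$, and suppose that $Q$ contains the closed cube of radius $C\|h\|$ about $y$. Then some $y'\in\Gamma(y)$ satisfies $y'_R=y_R+h$ and $\|y'-y\|\le C\|h\|$.*

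*Proof.* We first show that $\Gamma(y)\cap Q$ is closed in $Q$. Let $y^*\in Q$ be a limit of its points, and suppose that the first $\nu-1$ sums at $y^*$ agree with $s=\mathbf S_j(y)$. By (a) at $y^*$, the functions $\psi^s_{\nu i}$, $i\in A\cup R$, are continuous at $y_i^*$. The other coordinates are constant on $\Gamma(y)$, so $S_\nu(y^*)=s_\nu$. Induction gives $y^*\in\Gamma(y)$.

Consider the $t\in[0,1]$ for which some $y'\in\Gamma(y)$ has $y'_R=y_R+th$ and $\|y'-y\|\le Ct\|h\|$. By compactness they form a closed set, which contains 0. By (c), its largest element cannot be less than 1. □

The next lemma is the reason for having two masking sets.

**Lemma 2.3.** *Suppose that disjoint sets $A_1,A_2$ both mask $R$ on $Q(y^0,r)$ at level $j$. Consider finitely many tame properties, possibly involving parameters. Suppose that each depends on $y$ only through $(\mathbf S_j(y),y_{A_1})$ or only through $(\mathbf S_j(y),y_{A_2})$. Then there is a cube*

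$$Q(y^1,\kappa r)\subset Q(y^0,r),\qquad y^1_R=y^0_R,$$

*on which each property is always true or always false. The constant $\kappa>0$ does not depend on $y^0$, $r$ or the parameters.*

*Proof.* By iteration it suffices to treat one property, say of $(\mathbf S_j,y_{A_1})$. Apply Lemma 2.1 to the slice $y_R=y_R^0$ of the cube. This gives $Q(y^1,\kappa_1r)\subset Q(y^0,r)$, with $y^1_R=y^0_R$, on whose slice the truth value is constant.

Let $y\in Q(y^1,\kappa_1r/(C+1))$. Lemma 2.2, applied to $A_2$ with $h=y^0_R-y_R$, moves $y$ into this smaller slice. The move changes neither $\mathbf S_j$ nor $y_{A_1}$. □

**Lemma 2.4.** *For each $j\le q$ there are constants $\kappa,C$ such that the following hold for every $r>0$.*

*(i) If $2j\le n$, there are disjoint sets $A_1,A_2,R$ with $|R|=n-2j$, and a cube $Q(y^0,\kappa r)\subset Q(0,r)$, on which both $A_1$ and $A_2$ mask $R$ at level $j$ with constant $C$. Moreover, $y_R^0=X_Rb^0$ for some $b^0$ with $\|Xb^0\|\le jr$.*

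*(ii) If $1\le2j-1\le n$, the same holds with $|R|=n-2j+1$ and a single masking set.*

*Proof.* For $j=0$ take $A_1=A_2=\emptyset$, $R=\{1,\dots,n\}$ and $y^0=0$. Assume (i) at level $j$; we pass to level $j+1$. There are only finitely many choices of index sets, so all constants below can be taken independent of $r$. The index $d$ takes the values 1 and 2, and $s=\mathbf S_j(y)$.

*Step 1: smoothness at the outliers.* For $l\in A_d$, the property "$\psi^s_{j+1,l}$ is $C^1$ near $y_l$" depends only on $(s,y_{A_d})$. Use Lemma 2.3 to make all these properties constant.

Suppose one of them is false throughout the new cube. On a connected piece of the graph in (c), $s$ is fixed and $y'_l$ lies in the finite set of singular points of $\psi^s_{j+1,l}$. Thus $y_l'$ is constant there, and we can delete $l$ from $A_d$ without losing (a)–(c).

We may therefore assume that all these properties are true, on a cube which we denote by $Q(y^0,r_0)$. The vector $y^0_R$ is unchanged.

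*Step 2: reduced scores.* By (b), the equations

$$\lambda^\top\gamma_l^s(y_l)=\dot\psi^s_{j+1,l}(y_l),\qquad l\in A_d,$$

have a solution. Let $\lambda_d=\lambda_d(s,y_{A_d})$ be the solution of least Euclidean norm, and put

$$g_{di}(t)=\dot\psi^s_{j+1,i}(t)-\lambda_d^\top\gamma_i^s(t),\qquad i\in R. \tag{2.5}$$

These functions form a tame family indexed by $(s,y_{A_d})$.

*Step 3: two new outliers.* Since no row of $X$ vanishes, we can fix $v$ with $\|Xv\|=1$ and $\xi_i=x_i^\top v\neq0$ for all $i$. Put $\varphi_{di}(t)=|g_{di}(y_i^0+\xi_it)|$.

By (T3) there is a constant $L$ with the following property. For given $d$ and $(s,y_{A_d})$, at most $L$ points split the $t$-axis into intervals on which, for all $i\in R$, the function $\varphi_{di}$ is monotone and $\psi^s_{j+1,i}(y_i^0+\xi_it)$ is $C^1$.

For a parameter $\rho>0$, consider the $2L+1$ windows

$$(3(w-1)\rho,\ 3w\rho),\qquad w=1,\dots,2L+1.$$

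For a given window, let $\mu_{di}$ be the larger of the values of $\varphi_{di}$ at its two trisection points. Apply Lemma 2.3 to the following properties, for all windows, both $d$, and all $i,i'\in R$:

- $\psi^s_{j+1,i}(y_i^0+\xi_it)$ is $C^1$ on the window;
- $\varphi_{di}$ is nondecreasing on the window;
- $\varphi_{di}$ is nonincreasing on the window;
- $\mu_{di}\le\mu_{di'}$;
- $\mu_{di}=0$.

Their truth values are constant on a cube $Q(y^1,\kappa'r_0)$ with $y_R^1=y_R^0$. As $\kappa'$ does not depend on $\rho$, we may take $3(2L+1)\rho=\kappa'r_0$.

At $y=y^1$, at most $2L$ windows contain a splitting point for $d=1$ or $d=2$. Fix a window containing none. Its smoothness and monotonicity properties then hold for every $y\in Q(y^1,\kappa'r_0)$.

Choose $i_1$ to maximize $\mu_{1i}$ over $R$, and $i_2$ to maximize $\mu_{2i}$ over $R\setminus\{i_1\}$. Put $R'=R\setminus\{i_1,i_2\}$. Let $t_0$ be the midpoint of the window. Let $t_d$ be the midpoint of its right third if $\varphi_{di_d}$ is nondecreasing, and of its left third otherwise. Define

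$$y^2_i=y_i^1\ \ (i\notin R),\qquad y^2_i=y_i^0+\xi_it_0\ \ (i\in R'),\qquad y^2_{i_d}=y^0_{i_d}+\xi_{i_d}t_d .$$

The cube $Q'=Q(y^2,\tfrac12\rho\min_i|\xi_i|)$ lies in $Q(y^1,\kappa'r_0)$. Its radius is at least a constant multiple of $r$, and $y^2_{R'}=X_{R'}(b^0+t_0v)$ with $0<t_0<r$. By monotonicity, every $y\in Q'$ satisfies

$$|g_{di}(y_i)|\le\mu_{di}\le\mu_{di_d}\le|g_{di_d}(y_{i_d})|,\qquad i\in R'. \tag{2.6}$$

*Step 4: masking the next sum.* Fix $d$. The set $A_d$ masks $R'\cup\{i_d\}$ on $Q'$ at level $j$. On the corresponding local graph, $s$ is constant, and $S_{j+1}$ is a $C^1$ function $\Phi$ of the coordinates in $R'\cup\{i_d\}$. Differentiating (2.4) along the graph gives

$$\gamma^s_i(y_i)+\sum_{l\in A_d}\gamma^s_l(y_l)\,\partial_iy_l=0 .$$

By the definition of $\lambda_d$, it follows that

$$\partial_i\Phi=\dot\psi^s_{j+1,i}(y_i)+\sum_{l\in A_d}\dot\psi^s_{j+1,l}(y_l)\,\partial_iy_l=g_{di}(y_i).$$

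If $\mu_{di_d}=0$ throughout $Q'$, then (2.6) shows that $\Phi$ is locally independent of $y_{R'}$. Hence $A_d$ masks $R'$ at level $j+1$.

Otherwise $\mu_{di_d}>0$ throughout $Q'$. By (2.6) and the implicit function theorem, each level set of $\Phi$ locally expresses $y_{i_d}$ as a $C^1$ function of $y_{R'}$, with partial derivatives bounded by 1. Thus $A_d\cup\{i_d\}$ satisfies (c) at level $j+1$ with constant $nC$. Condition (a) follows from Steps 1 and 3. Condition (b) holds because $(-\lambda_d^\top,1)$ annihilates the extended vectors $\gamma_l$, $l\in A_d$, but not the extended vector $\gamma_{i_d}$.

This proves (i) at level $j+1$. For (ii), do not choose $i_2$, put $R'=R\setminus\{i_1\}$, and carry out Step 4 for $d=1$ only. □

*Proof of Theorem 2.1.* Apply Lemma 2.4(ii) with $j=q-p+1$, and let $r_0=\kappa r$ be the radius of the resulting cube. The complement $M$ of $R$ has $m$ elements. For $u\in\mathbb R^n$ and $z\in\mathbb R^M$, let $u[z]$ be $u$ with its $M$-coordinates replaced by $z$. Put $z^0=y^0_M-X_Mb^0$.

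Let $a>0$ and $\|u\|\le r_0/2$. By Lemma 2.1, the inequality

$$\|XT(u[z])\|\le a \tag{2.7}$$

is always true or always false on some cube $Q(z^1,\kappa_1r_0)\subset Q(z^0,r_0/2)$. Here $\kappa_1$ is independent of $a$, $r$ and $u$. Suppose that it is always true.

The point $y^1=u[z^1]+Xb^0$ is within $r_0/2$ of $y^0$. Let $b$ range over a cube $Q(0,\kappa_2r)$, where the constant $\kappa_2$ is so small that $(C+1)\|Xb\|<\kappa_1r_0$. By Lemma 2.2 and (T4), there are points $y(b)$, tame in $(b,y^1)$, such that

$$\mathbf S_j(y(b))=\mathbf S_j(y^1),\qquad y(b)_R=y^1_R+X_Rb,\qquad \|y(b)-y^1\|\le C\|Xb\|.$$

Then $y(b)-X(b^0+b)=u[z]$ for some $z\in Q(z^1,\kappa_1r_0)$. Equivariance and (2.7) give

$$\|X(T(y(b))-b^0-b)\|\le a. \tag{2.8}$$

The remaining sums define a tame map $b\mapsto(S_{j+1},\dots,S_q)(y(b))$ from a cube in $\mathbb R^p$ to $\mathbb R^{p-1}$. Apply Lemma 2.1 to its set of discontinuities. By (T3), the map is continuous on a cube whose radius is a constant multiple of $r$.

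By the Borsuk–Ulam theorem, it takes equal values at two antipodal points $b,b'$ of a sphere of comparable radius. For $p=1$ no sums remain and this is trivial. Since $X$ has full rank, $\|X(b-b')\|\ge\kappa_3r$, with $\kappa_3>0$ independent of $a,r,u$. All $q$ sums agree at $y(b)$ and $y(b')$, so (2.8) yields $\kappa_3r\le2a$.

Taking $r=3a/\kappa_3$ makes this impossible. We have therefore found constants $\eta,K>0$ with the following property.

> For every $a>0$ there is a set $M$ of $m$ indices such that, whenever $\|u\|\le\eta a$, we have $\|XT(u[z])\|>a$ for all $z$ in some cube of radius $\eta a$ contained in $[-Ka,Ka]^M$.

Fixing $u$ and letting $a\to\infty$ proves (i).

For (ii), take $\beta=0$. Every open interval of length $2\eta a$ in $[-Ka,Ka]$ contains one of the finitely many intervals $\pm[l\eta a/3,(l+1)\eta a/3]$ with integer $1\le l\le3K/\eta$. By (2.2), each of these has probability at least $c_1(1-F(a))$ for large $a$.

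Condition on the errors outside $M$. With probability tending to one they are at most $\eta a$ in absolute value. The errors in $M$ then fall in the required cube with probability at least $\{c_1(1-F(a))\}^m$. □

**Remark 2.1.** Some restriction on the scores is necessary. Let $t\mapsto(\phi_l(t))_{l\ge1}$ be a Borel injection of $\mathbb R$ into $\{0,1\}^{\mathbb N}$. The single sum $\sum_i\sum_l\phi_l(y_i)3^{-ln-i}$ determines the whole sample, and hence every estimator.

**Remark 2.2.** Suppose that $p\le q\le n$ and that any $p$ rows of $X$ are independent. Then the bound of Theorem 2.1 is correct within a factor of four. Use the sums to read $Y_1,\dots,Y_q$. As in [12], minimize the $h$-th smallest absolute residual, with $h=\lceil(q+p)/2\rceil$, and choose the lexicographically first minimizer. Two $h$-subsets share at least $p$ indices. Hence $\|T-\beta\|$ is at most a constant times the $h$-th smallest of $|U_1|,\dots,|U_q|$. The breakdown number and, under (2.2), $\liminf B(a,T)$ are thus at least $\lfloor(q-p)/2\rfloor+1$.

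## 3. One-step and k-step versions

Theorem 2.1 applies to iterations by counting their sums.

**Corollary 3.1.** *Let $T^{(k)}$ be an equivariant estimator obtained from the least squares estimator by $k$ steps, each using at most $q_1$ further sums of the form (2.3) and a tame update. If $n\ge2kq_1+1$, then*

$$m^*(T^{(k)},y)\le2kq_1+1\quad\text{for all }y,$$

*and, under (2.2),*

$$\limsup_{a\to\infty}B(a,T^{(k)})\le2kq_1+1 .$$

*In particular, for fixed $q_1$, a breakdown fraction $\varepsilon>0$ requires at least $(\varepsilon n-1)/(2q_1)$ steps.*

*Proof.* The least squares estimator is computed from the $p$ sums $X^\top y$. Take $q=p+kq_1$. □

The steps in [7, Section 3], with or without truncation, have $q_1\le p+2$ if $\psi$ is tame and the scale is the residual standard deviation. One needs $p$ sums for the score vector, one for the difference quotient and one for the scale. With the same scale, a full Newton–Raphson or reweighted least squares step has $q_1\le p(p+3)/2+1$. The scores and tuning constants may change with the step and with $n$. The corollary does not cover a start or a scale based on medians, for which Corollary 3.2 below gives the reason in the location model.

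### 3.1. Attainable tail behavior in the location model

Now let $Y_i=\theta+U_i$, with order statistics $Y_{n:1}\le\dots\le Y_{n:n}$. The two estimators below show what is possible; they are not proposed for practical use.

**Theorem 3.1.** *Let $q\ge1$ and $n\ge q(4q-3)$. There is an equivariant estimator $T$, computed from $q$ sums, such that*

$$P_\theta\{|T-\theta|>a\}\asymp(1-F(a))^{2q-1}\qquad(a\to\infty)$$

*for every $F$ satisfying (2.2) and having a bounded density. Consequently, for such $F$,*

$$\max_T\ \liminf_{a\to\infty}B(a,T)=2q-1,$$

*where $T$ ranges over the equivariant estimators computed from $q$ sums.*

*Proof.* By Theorem 2.1, only the upper bound on the probability is needed. For $q=1$ use the mean. Let $q\ge2$ and $m=2q-1$. Choose disjoint groups $G_1,\dots,G_q$ of $2m-1$ indices each, and put $G_{q+1}=\emptyset$. Write $w_i=e^{y_i}$ and $W(I)=\sum_{i\in I}w_i$.

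If $c>0$ and $\epsilon_i\in\{0,1,-1\}$ are known, consider the single sum

$$\sum_{i=1}^n\Big[2^i\,1\{w_i>c\}+\frac{\epsilon_iw_i}{2nc}\,1\{w_i\le c\}\Big]. \tag{3.1}$$

Its nearest even integer determines the set $D=\{i:w_i>c\}$. The remainder determines $\sum_{i\notin D}\epsilon_iw_i$.

*The estimator.* After $j\le q-1$ sums we shall know disjoint sets $I_j,J_j\subset G_1\cup\dots\cup G_{j+1}$ and the number

$$c_j=W(I_j)-W(J_j)\ge0 .$$

The first sum is $W(G_1)-W(G_2)$, and $I_1,J_1$ are these two groups in the appropriate order.

If $c_j=0$, use the next sum to compute the mean, and output it. Otherwise use (3.1) to find

$$D_j=\{i:w_i>c_j\}\qquad\text{and}\qquad W(I_j\setminus D_j)-W(G_{j+2}\setminus D_j).$$

If $|D_j|\ge m$, output $\ln c_j$. If not, put

$$H_j=\begin{cases}I_j\setminus D_j,& I_j\cap D_j\ne\emptyset,\\ J_j,& I_j\cap D_j=\emptyset.\end{cases}$$

In the second case $W(H_j)=W(I_j\setminus D_j)-c_j$. So in both cases we know $W(H_j)-W(G_{j+2}\setminus D_j)$. If $j=q-1$, this number is $W(H_j)$, and we output its logarithm. Otherwise let $I_{j+1},J_{j+1}$ be $H_j$ and $G_{j+2}\setminus D_j$ in the appropriate order, and continue.

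All these rules are tame. A shift of the sample multiplies all $w_i$ and $c_j$ by the same factor and leaves the sets unchanged. Thus $T$ is equivariant.

The sets $D_j$ are totally ordered by inclusion. As long as the procedure continues, their union therefore has at most $m-1$ elements. Each of $I_j,J_j,H_j$ is a group with some of these elements removed, so it has at least $m$ elements.

*Upper bound on $T$.* We claim that $W(H_j)\le W(J_j)$, and that two indices of $(I_j\cup J_j)\setminus H_j$ have weight at least $W(H_j)/n$. Let $w$ be the largest weight in $I_j$.

If $w>c_j$, then

$$W(H_j)\le W(I_j)-w<W(J_j)\le W(I_j).$$

The largest weights of $I_j$ and of $J_j$ give the two indices. If $w\le c_j$, then

$$W(I_j)-w\ge W(J_j)=W(H_j),$$

and the two largest weights of $I_j$ give them. This proves the claim.

For $j\ge2$, the set $H_{j-1}$ is one of $I_j,J_j$, so $W(H_j)\le W(H_{j-1})$. The pairs found at different stages are disjoint, since $I_j\cup J_j\subset H_{j-1}\cup G_{j+1}$. At the last stage we have $2q-2$ indices outside $H_{q-1}$ with weight at least $W(H_{q-1})/n$. The largest weight in $H_{q-1}$ supplies one more. Hence, unless some $c_j$ vanishes,

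$$T\le y_{n:n-m+1}+\ln n. \tag{3.2}$$

This also holds after an early stop with $|D_j|\ge m$.

*Lower bound on $T$.* Put

$$\Delta=\max_{I,J}\ \ln\frac{\max\{W(I),W(J)\}}{|W(I)-W(J)|},$$

the maximum being over disjoint nonempty sets. Every set with at least $m$ elements has $\ln W\ge y_{n:m}$. Therefore

$$T\ge y_{n:m}-\Delta. \tag{3.3}$$

Let $f$ be the error density. Where $y_i$ is the largest observation in $I$, the derivative of $\ln W(I)$ in $y_i$ is at least $1/n$. Conditioning on the other observations and summing over $i$ shows that $\ln W(I)$ has a density bounded by $n^2\|f\|_\infty$.

For $t\ge\ln2$, the event $\Delta>t$ forces $|\ln W(I)-\ln W(J)|\le2e^{-t}$ for some pair $I,J$. By independence, $P(\Delta>t)=O(e^{-t})$. In particular, $c_j=0$ has probability zero. Now (3.2), (3.3) and (2.2) give

$$P_0\{|T|>a\}\le P_0\{Y_{n:n-m+1}>a-\ln n\}+P_0\{Y_{n:m}<-a/2\}+O(e^{-a/2})=O\big((1-F(a))^m\big).\qquad\square$$

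This estimator treats the groups differently, and it relies on near-cancellation being improbable. The next one is symmetric in the observations and works at every sample.

**Theorem 3.2.** *For $1\le m\le n$ there is a permutation-invariant equivariant estimator $T$, computed from $\lceil2m/3\rceil$ sums, such that*

$$|T(y)-y_{n:n-m+1}|\le2\ln(6n)\qquad\text{for all }y .$$

*If $n\ge2m-1$, then $m^*(T,y)=m$ for all $y$, and $B(a,T)\to m$ under (2.2).*

*Proof.* Define

$$\chi(u)=\sqrt u-\sqrt2\,u\quad(0\le u\le\tfrac12),\qquad \chi(u)=-\chi(1-u)\quad(\tfrac12\le u\le1).$$

Let $u_1\ge u_2\ge\cdots$ be at most $n$ positive numbers with sum 1. Whenever the indicated terms exist,

$$\frac1n\le u_1\le1,\qquad u_2\le\sum_i\min(u_i,1-u_i)\le2nu_2,\qquad \frac{\sqrt{u_3}}6\le\sum_i\chi(u_i)\le3n\sqrt{u_3}. \tag{3.4}$$

The first two statements are immediate. For the third, suppose first that $u_1>1/2$. Then

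$$\sum_i\chi(u_i)=\sum_{i\ge2}\sqrt{u_i}-\Big(\sum_{i\ge2}u_i\Big)^{1/2}.$$

This is at most $\sum_{i\ge3}\sqrt{u_i}$, and at least $\sqrt{u_2}+\sqrt{u_3}-\sqrt{u_2+u_3}\ge\sqrt{u_3}/2$.

If $u_1\le1/2$, all terms are nonnegative, and $u_3\le1/3$ gives $\chi(u_3)\ge\sqrt{u_3}/6$. On $[0,1/2]$ we have $\chi(u)\le\min(\sqrt u,1-2u)$. Thus $\chi(u_1)+\chi(u_2)\le2\sum_{i\ge3}u_i$, and the upper bound follows.

Let $w_i=e^{y_i}$, with decreasing arrangement $w_{(1)}\ge\dots\ge w_{(n)}$. We proceed in rounds, starting with the threshold $c=\infty$. The first sum of a round finds

$$N=\#\{i:w_i\ge c\}\qquad\text{and}\qquad\sigma=\sum_{w_i<c}w_i^2 .$$

For $c=\infty$ this sum is $\sum_iw_i^2$. For finite $c$ it is $N+\sigma/(2nc^2)$, whose integer part is $N$.

If $N\ge m$, output $\ln c$. Otherwise let $d=\min(m-N,3)$, and apply (3.4) to the numbers $w_i^2/\sigma$ with $w_i<c$. We obtain $\hat w$ within a factor $6n$ of $w_{(N+d)}$. This takes no further sum if $d=1$, and one further sum if $d=2$ or $3$. If $N+d=m$, output $\ln\hat w$. Otherwise begin a new round with $c=\hat w/(6n)$.

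The new threshold satisfies $c\le w_{(N+3)}\le(6n)^2c$. Hence the count increases by at least 3. If the new count reaches $m$, then $c\le w_{(m)}\le(6n)^2c$. This proves the stated accuracy.

Number the rounds $t=0,1,\dots$. Round $t$ begins after $2t$ sums, has $N\ge3t$, and takes place only if $3t<m$. It uses one sum if $m=3t+1$, and at most two otherwise. The total is therefore at most $\lceil2m/3\rceil$.

Tameness, equivariance and permutation invariance are clear from the construction. The last assertions hold for $Y_{n:n-m+1}$, and a bounded perturbation does not affect them. □

**Remark 3.1.** For $m=3$ the construction is an explicit one-step estimator:

$$T^{(0)}=\tfrac12\ln\sum_ie^{2Y_i},\qquad T^{(1)}=T^{(0)}+\ln\sum_i\chi\big(e^{2(Y_i-T^{(0)})}\big).$$

For $n\ge5$, this one step raises the breakdown number and, under (2.2), the limit of $B$ from 1 to 3. By Theorem 2.1, no two sums do better. So the inheritance of tail behavior in [7, Theorem 3.2] does not extend to arbitrary unbounded steps.

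**Corollary 3.2.** *Let $n$ be odd. Let $q_n$ be the least number of sums from which one can compute an equivariant location estimator with the breakdown number $(n+1)/2$ of the median. Then*

$$\frac{n+3}4\le q_n\le\Big\lceil\frac{n+1}3\Big\rceil .$$

*Proof.* Theorem 2.1(i) gives $2q_n-1\ge(n+1)/2$. For the upper bound, take $m=(n+1)/2$ in Theorem 3.2. □

**Remark 3.2.** Some constants remain undetermined. In the location model with $n$ large, the best breakdown number from $q$ sums lies between $\lfloor3q/2\rfloor$ and $2q-1$, and these agree only for $q\le2$. For $p>1$ we have not determined the exact optimum. For $p=1$, we do not know how far the requirement $n\ge q(4q-3)$ in Theorem 3.1 can be weakened. Nor do we know whether the $L_1$ and Huber estimators, whose robustness depends on the design [4, 9], can be matched with substantially fewer sums than their usual algorithms use.
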